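\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title{Robust efficiency and top trading cycles with many seats}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Students can collude by misreporting their preferences and exchanging seats afterwards. We study deterministic school choice mechanisms, with strict preferences and an outside option, that resist such collusion when groups may use lotteries and nobody exchanges a seat without gaining in expectation. For every vector of capacities we determine all efficient mechanisms with this property. They are the \emph{agreement mechanisms}, and it is enough to test groups of at most two students. When capacities vary, the top trading cycles mechanism (TTCM) is the only one of them that ignores vacant seats and allows no justified envy toward a student who receives her \emph{last} choice. Replacing this fairness axiom by a weak form of consistency gives a characterization of the TTCM in which the priorities themselves are derived from the axioms.
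\end{abstract}

\section{Introduction}

In a school choice problem, the seats of several schools are distributed among students, at most one per student and without payments. \cite{AS03} proposed two strategy-proof solutions: the student-optimal stable mechanism (SOSM) of \cite{GS62}, and the top trading cycles mechanism (TTCM), which adapts Gale's algorithm from \cite{SS74}. \cite{CCH21} argue that the distinctive feature of the TTCM is its resistance to groups that misreport and then redistribute their seats, a manipulation that goes back to \cite{Moulin95}. They call an efficient mechanism \emph{robustly efficient} if no group can gain in this way, and they propose this property for further study. Their own characterization of the TTCM imposes it only on ``mutual best groups'', which are the groups that the algorithm removes in its successive steps. This leaves two questions.

The first is which efficient mechanisms resist collusion by \emph{all} groups. Under the original definition, none does once some school has at least one seat and at least two seats fewer than there are students (Proposition~\ref{p:imp}). The obstacle is an accomplice who takes a seat that she does not want and gives it away for nothing. We therefore require that a member who exchanges a seat gain from the scheme. In return, we allow the group to randomize. We call the resulting axiom \emph{SI (self-interest)-robust efficiency}. Theorem~\ref{t:main} shows that, for arbitrary fixed capacities, it holds exactly for the \emph{agreement mechanisms}. Such a mechanism is described by a family of partial matchings that is closed under compatible unions, and it repeatedly executes the largest member that fits the students' current favorites. The theorem also shows that non-wastefulness and immunity to groups of at most two students already imply efficiency and immunity to all groups.

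The closest earlier result is the theorem of \cite{Papai00}. With one seat per school, she characterizes hierarchical exchange by efficiency, group strategy-proofness and a pairwise reallocation axiom. \cite{PU17} drop the last axiom, again with unit capacities. For multiple seats, \cite{PU11} construct counterparts of these mechanisms, but we know of no corresponding classification. \cite{Klaus26} shows that several characterizations of top trading cycles in housing markets fail once houses have copies. The unit-capacity theory describes mechanisms through individuals who control objects, whereas with two seats an SI-robustly efficient mechanism may guarantee a seat to nobody (Example~\ref{e:noowner}). Our agreements are modeled instead on mutual best groups and on the top fair sets that \cite{RTZ20} found inside the SOSM when it is efficient. Theorem~\ref{t:main} says that resistance to collusion forces a structure of this kind. For efficiency alone, a reduction to pairs under capacities is due to \cite{DK26}.

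The second question is whether resistance to collusion leads to the TTCM when the axioms do not refer to its cycles. Here we let capacities vary and add two requirements. \emph{Vacancy independence} says that deleting an empty seat changes nothing. \emph{Last-choice fairness} says that a student who is assigned the school she ranks last has higher priority there than anyone who envies her. Neither mentions trades or top priorities. Together with SI-robust efficiency they characterize the TTCM (Theorem~\ref{t:ttc}). If last-choice fairness is replaced by a weak consistency axiom, no priorities need be given at all: the axioms hold if and only if the mechanism is the TTCM for some priority profile (Theorem~\ref{t:free}). Both theorems become false if SI-robust efficiency is weakened to efficiency and group strategy-proofness.

The earlier characterizations of the TTCM by \cite{AC10}, \cite{Morrill13,Morrill15}, \cite{Dur12} and \cite{CCH21} take the priorities as given. Of these, \cite{Dur12} is the closest to Theorem~\ref{t:ttc}. He allows multiple seats and combines efficiency and strategy-proofness with weak forms of fairness, consistency and resource monotonicity. Characterizations that derive the priorities are known for deferred acceptance \citep{KM10,EK14} and for the Boston mechanism \citep{KU14}. To our knowledge, Theorem~\ref{t:free} is the first for the TTCM with multiple seats.

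Section~2 sets up the model. Section~3 defines agreement mechanisms, and Section~4 states the axioms. The three characterizations are proved in Section~5. Section~6 concludes.

\section{Preliminaries}

\subsection{Notations}

There is a finite set $I$ of $n$ \textbf{students} and a finite set $O$ of \textbf{schools}. A \textbf{capacity vector} $q$ gives each school $a$ a number $q_a\in\{0,1,2,\dots\}$ of seats. The outside option $\varnothing$ has unlimited capacity, and the elements of $\widetilde O=O\cup\{\varnothing\}$ are called \textbf{options}. The preference $P_i$ of student $i$ may be any strict order on $\widetilde O$. Its weak version is $R_i$, and $P=(P_i)_{i\in I}$.

A \textbf{submatching} $\sigma$ gives an option $\sigma_i$ to each student in a set $I(\sigma)\subseteq I$, with at most $q_a$ students at each school $a$. It \textbf{fills} $a$ if it places exactly $q_a$ students there, and it never fills $\varnothing$. It is a \textbf{matching} if $I(\sigma)=I$. We regard submatchings as sets of student--option pairs, and call two of them \textbf{compatible} if they agree on their common students.

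At a matching $\mu$, student $i$ \textbf{wants} $x$ if $x\,P_i\,\mu_i$. The matching is \textbf{non-wasteful} if it fills every wanted option. It is \textbf{efficient} if no other matching is weakly preferred by all students.

A \textbf{mechanism for} $q$ selects a matching $\varphi(P)$ for each profile $P$. It is non-wasteful or efficient if all its matchings are. It is \textbf{strategy-proof} if no student can gain by misreporting, and \textbf{group strategy-proof} if no group can misreport so that some member gains and none loses. It is \textbf{non-bossy} if a student who changes her report without changing her assignment leaves the matching unchanged. It is \textbf{monotonic} if $\varphi(P')=\varphi(P)$ whenever, for each $i$, every option above $\varphi_i(P)$ in $P'_i$ is also above it in $P_i$. Group strategy-proofness is equivalent to monotonicity, and to strategy-proofness with non-bossiness; see \citet[Proposition~1]{DK26} for the statement with capacities.

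A group $S$ \textbf{can obtain} school $a$ at $P$ if some member is assigned $a$ at $(P'_S,P_{-S})$ for some $P'_S$, possibly $P'_S=P_S$. This depends only on $P_{-S}$. A student \textbf{raises} $x$ if she moves it to the top of her report and keeps the order of the other options. Under a group strategy-proof mechanism:
\begin{itemize}
\item[(R)] If a student raises $x$ and is then not assigned $x$, the matching does not change.
\end{itemize}
Indeed, by strategy-proofness she did not have $x$ before either. Her two reports therefore rank her old and new assignments in the same way, so these coincide by strategy-proofness, and non-bossiness applies.

A \textbf{request vector} is any function $t:I\to\widetilde O$, feasible or not. Its \textbf{applicants} are the students with $t_i\neq\varnothing$. In the profile $P^t$, student $i$ ranks $t_i$ first, then $\varnothing$ if she is an applicant, and then the other schools in a fixed order. We write $\varphi(t)$ for $\varphi(P^t)$. Under a non-wasteful mechanism an applicant is either \textbf{admitted} to $t_i$ or \textbf{rejected} and assigned $\varnothing$, and each school admits as many of its applicants as it can.

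\subsection{The top trading cycles algorithm}

A \textbf{priority profile} $\succ$ gives each school $a$ a strict order $\succ_a$ on $I$. The TTCM, denoted $T^\succ$, repeats the following step until no student is left.

\medskip
\noindent\textbf{Step:} Every school with a free seat points to its highest-priority remaining student. Every remaining student points to her favorite option that is not yet filled. A student who points to $\varnothing$ counts as a cycle by herself. Choose a cycle, give its students the options they point to, and remove them.

\medskip
Distinct cycles are disjoint and a cycle persists until it is executed, so the order of execution does not affect the outcome. The TTCM is well known to be efficient and group strategy-proof \citep{Papai00,AS03}.

\section{Agreements}

\subsection{Definition}

Fix $q$. Think of an agreement as a submatching that its students are entitled to carry out if they all ask for it, whatever the others do.

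\begin{Definition}
A set $\A$ of submatchings that contains the empty submatching is an \textbf{agreement system} if the following hold.
\begin{itemize}
\item[(A1)] The union of two compatible members of $\A$ belongs to $\A$. In particular, it respects the capacities.
\item[(A2)] For each request vector $t$, let $G(t)$ be the largest member of $\A$ contained in $t$, which exists by (A1). If $G(t)\neq t$, then some student outside $G(t)$ requests a school that $G(t)$ fills.
\end{itemize}
\end{Definition}

Condition (A1) says that entitlements never conflict. Condition (A2) says that they either grant all requests or definitively refuse one.

\subsection{The agreement algorithm}

Given $\A$ and $P$, start from the empty submatching $\sigma^0$.

\medskip
\noindent\textbf{Step} {\boldmath$k\geq1$}\textbf{:} Each student in $I(\sigma^{k-1})$ requests the option she has. Every other student requests her favorite option among those that $\sigma^{k-1}$ does not fill. Call this request vector $t^k$, and put $\sigma^k=G(t^k)$.

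\medskip
We have $\sigma^{k-1}\subseteq\sigma^k$. By (A2) the inclusion is strict unless $\sigma^{k-1}$ is a matching. So the algorithm ends with a matching $\varphi^\A(P)$, and we call $\varphi^\A$ an \textbf{agreement mechanism}. By construction,
\begin{equation}\label{eq:want}
\text{a student added at Step $k$ wants only schools that $\sigma^{k-1}$ fills.}
\end{equation}

\begin{Example}
Order the students, and let $\A$ consist of all submatchings whose students form an initial segment of the order. Then $\varphi^\A$ is the serial dictatorship.
\end{Example}

\begin{Example}\label{e:noowner}
Let $I=\{1,2,3,4\}$, $O=\{a\}$ and $q_a=2$. If at most two students apply, admit them. Otherwise admit $1$ and $2$ if both apply, and admit $3$ and $4$ if not. This is the agreement mechanism whose system is generated, under compatible unions, by all matchings together with
\[
\{(i,\varnothing)\}\ (i\in I),\qquad \{(1,a),(2,a)\},\qquad \{(i,\varnothing),(3,a),(4,a)\}\ (i=1,2).
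\]
Every student is rejected at some profile. Hence the mechanism cannot be obtained by endowing individuals with seats and letting them trade.
\end{Example}

\section{The axioms}

\subsection{A robust efficiency axiom}

Fix $q$, a mechanism $\varphi$ and a true profile $P$. A \textbf{move} of a group $S$ consists of reports $P'_S$ and a permutation $\pi$ of $S$. If $\nu=\varphi(P'_S,P_{-S})$, member $i$ ends up with $\nu_{\pi(i)}$. She \textbf{exchanges} if $\nu_{\pi(i)}\neq\nu_i$. The robust efficiency of \cite{CCH21} asks for efficiency and for the absence of any move that helps some member and hurts none.

\begin{Proposition}\label{p:imp}
If $1\leq q_a\leq n-2$ for some school $a$, then no mechanism for $q$ is robustly efficient.
\end{Proposition}

\begin{proof}
Let $\varphi$ be efficient. Suppose a set $J$ of $q_a+2$ students request $a$ and nobody else applies. Two of them are rejected. Let $i$ be admitted, and let the true profile be the one in which $i$ requests $\varnothing$ instead. Only one student is rejected there, so one of the former two, say $k$, is admitted. The group $J\setminus\{k\}$ thus has $q_a$ applicants and $q_a-1$ seats. If $i$ requests $a$, the group receives $q_a$ seats. It can give them to its true applicants and leave $i$ with $\varnothing$.
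\end{proof}

Student $i$ gains nothing in this scheme. The next definition disregards exchanges of that kind, and it allows groups to use lotteries.

\begin{Definition}
A \textbf{plan} of $S$ is a lottery over its moves. It is \textbf{profitable} at $P$ if there are utility functions representing $(P_i)_{i\in S}$ such that, compared with $\varphi(P)$,
\begin{itemize}
\item[(i)] expected utility falls for no member and rises for some member, and
\item[(ii)] it rises for every member who exchanges with positive probability.
\end{itemize}
A mechanism is \textbf{SI-robustly efficient} if it is efficient and no group has a profitable plan at any profile.
\end{Definition}

We will work with the following ordinal consequence. Its case $a=b$ is akin to the property, used by \cite{Papai00}, that an agent cannot affect someone she envies.

\begin{Definition}
A mechanism satisfies the \textbf{pair condition} if, whenever distinct students $i$ and $j$ want schools $a$ and $b$ respectively (possibly $a=b$), the group $\{i,j\}$ cannot obtain $a$ or cannot obtain $b$.
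\end{Definition}

\subsection{A capacity axiom}

A \textbf{variable-capacity mechanism} selects a matching $\varphi(P,q)$ for every profile and every capacity vector. It has one of the properties above if $\varphi(\cdot,q)$ has it for each $q$. The following is the familiar independence of irrelevant alternatives, applied to seats. We write $e_a$ for the capacity vector with a single seat, at $a$.

\begin{Definition}
$\varphi$ is \textbf{vacancy independent} if $\varphi(P,q-e_a)=\varphi(P,q)$ whenever $\varphi(P,q)$ does not fill school $a$.
\end{Definition}

\subsection{Weaker stability and consistency axioms}

School $a$ is the \textbf{last choice} of student $j$ if she prefers every other school in $O$ to $a$.

\begin{Definition}
$\varphi$ is \textbf{last-choice fair} for $\succ$ if $j\succ_a i$ whenever $j$ is assigned her last choice $a$ and $i$ wants $a$.
\end{Definition}

Stability requires the same conclusion wherever $j$ ranks $a$. The next axiom does not involve priorities. A student \textbf{withdraws with her seat} if she switches to requesting $\varnothing$ and the capacity of her assigned school, if she has one, is reduced by one.

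\begin{Definition}
$\varphi$ is \textbf{last-choice consistent} if, whenever $j$ is assigned her last choice $a$ and $i$ wants $a$, student $j$ is still assigned $a$ after all students other than $i$ and $j$ withdraw with their seats.
\end{Definition}

\section{Characterizations}

\subsection{All SI-robustly efficient mechanisms}

\begin{Theorem}\label{t:main}
For any capacity vector $q$ and any mechanism $\varphi$ for $q$, the following are equivalent.
\begin{itemize}
\item[(i)] $\varphi$ is SI-robustly efficient.
\item[(ii)] $\varphi$ is non-wasteful, and no group of at most two students ever has a profitable plan.
\item[(iii)] $\varphi$ is non-wasteful, group strategy-proof and satisfies the pair condition.
\item[(iv)] $\varphi$ is an agreement mechanism.
\end{itemize}
\end{Theorem}

\begin{proof}
Clearly (i) implies (ii).

\medskip
\noindent\textbf{(ii) implies (iii).} Groups of one give strategy-proofness. Suppose a change of report by $i$ keeps her assignment and alters that of $j$. In one of its two directions this change helps $j$, and it is then a profitable plan of $\{i,j\}$ without exchange. So $\varphi$ is non-bossy, and hence group strategy-proof.

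Suppose that $i$ wants $a$, that $j$ wants $b$, and that the pair can obtain $a$ and can obtain $b$. Then one move gives $a$ to $i$ and one gives $b$ to $j$. Play each with probability $1/2$. Give each of the two students utilities above $2$ for the options she wants and utilities in $[0,1]$ for the others. Both gain strictly, contrary to (ii).

\medskip
\noindent\textbf{(iii) implies (iv).} Assume (iii), and define
\[
\A(\varphi)=\{\sigma:\ \sigma\subseteq\varphi(t)\text{ for every request vector }t\supseteq\sigma\}.
\]
Four lemmas show that this is an agreement system whose mechanism is $\varphi$.

\begin{Lemma}\label{l:want}
If every member of $S$ wants $a$ at $\varphi(P)$, then $S$ cannot obtain $a$ at $P$.
\end{Lemma}

\begin{proof}
Let the members raise $a$ one by one. By strategy-proofness none receives it, so by (R) the matching is unchanged. Fix $P'_S$ and $j\in S$, and let the members other than $j$ switch to $P'$ one at a time. We claim that a member who has not yet switched is never assigned $a$. Indeed, just before $i$ switches, she and any other such member $\ell$ both want $a$, so $\{i,\ell\}$ cannot obtain $a$ by the pair condition. At the end $j$ ranks $a$ first and does not receive it. By strategy-proofness she does not receive it with $P'_j$ either.
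\end{proof}

\begin{Lemma}\label{l:secure}
If $\sigma\in\A(\varphi)$ and each $i\in I(\sigma)$ ranks $\sigma_i$ first in $P$, then $\sigma\subseteq\varphi(P)$.
\end{Lemma}

\begin{proof}
Let $\mu$ be the outcome when each $i\in I(\sigma)$ requests $\sigma_i$ and the others report as in $P$. Let $t$ equal $\sigma$ on $I(\sigma)$ and $\mu$ elsewhere. Monotonicity gives $\varphi(t)=\mu$, so $\sigma\subseteq\mu$. Monotonicity now also gives $\varphi(P)=\mu$.
\end{proof}

\begin{Lemma}\label{l:system}
$\A(\varphi)$ is an agreement system.
\end{Lemma}

\begin{proof}
It contains the empty submatching. If $\sigma,\tau\in\A(\varphi)$ are compatible, then $\sigma\cup\tau\subseteq\varphi(t)$ for every $t\supseteq\sigma\cup\tau$. This gives (A1).

Suppose (A2) fails at $t$. Thus $\sigma=G(t)\neq t$, and no student outside $I(\sigma)$ requests a school that $\sigma$ fills. Say that a set $C$ of students \emph{locks} a school if $I\setminus C$ cannot obtain that school at $P^t$. Call $C\supseteq I(\sigma)$ \emph{closed} if $C=I$ or if $C$ locks a school that $\sigma$ does not fill.

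The set $I(\sigma)$ is not closed. It differs from $I$, and if a student outside it requests a school that $\sigma$ does not fill, then by non-wastefulness some student outside it receives that school.

Let $C$ be a minimal closed set. It strictly contains $I(\sigma)$, so the restriction of $t$ to $C$ is not in $\A(\varphi)$. Hence there is a request vector $s$, equal to $t$ on $C$, at which some $k\in C$ is rejected. Then $k\notin I(\sigma)$, so $\sigma$ does not fill the school $b=t_k$. We contradict minimality by showing that $C\setminus\{k\}$ is closed.

If $C=I$, then $C\setminus\{k\}$ locks $b$ by strategy-proofness. Otherwise $C$ locks a school $a$ that $\sigma$ does not fill. We may assume that $C\setminus\{k\}$ does not lock $a$. Put $J=I\setminus C$, and observe:
\begin{quote}
At any profile where $C$ reports as in $P^t$ and all members of $J$ want $a$, student $k$ can obtain $a$.
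\end{quote}
If she could not, she could raise $a$ without changing the matching. All of $J\cup\{k\}$ would then want $a$, and $C\setminus\{k\}$ would lock $a$ by Lemma~\ref{l:want}.

Starting from $P^s$, let the members of $J$ raise $a$ one by one. Since $C$ locks $a$, the matching is unchanged by (R). Now all of $J$ want $a$, and $k$ wants $b$. Take $j\in J$. By the observation $\{j,k\}$ can obtain $a$, so by the pair condition it cannot obtain $b$. Therefore $j$ can raise $b$ without changing the matching, after which she wants both $a$ and $b$. The observation still applies, so we can repeat this for each member of $J$. Finally all of $J\cup\{k\}$ want $b$. By Lemma~\ref{l:want}, $C\setminus\{k\}$ locks $b$.
\end{proof}

\begin{Lemma}\label{l:extend}
Let $\sigma\subseteq\varphi(P)$ and $\sigma\subseteq\tau\in\A(\varphi)$. If $\tau$ gives each student in $I(\tau)\setminus I(\sigma)$ her favorite option among those that $\sigma$ does not fill, then $\tau\subseteq\varphi(P)$.
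\end{Lemma}

\begin{proof}
The matching $\varphi(P)$ gives no student outside $I(\sigma)$ a school that $\sigma$ fills. So $\tau_i\,R_i\,\varphi_i(P)$ for all $i\in I(\tau)$. By monotonicity the matching is unchanged when each such $i$ raises $\tau_i$. Now apply Lemma~\ref{l:secure}.
\end{proof}

Applying Lemma~\ref{l:extend} at each step of the agreement algorithm gives $\varphi=\varphi^{\A(\varphi)}$.

\medskip
\noindent\textbf{(iv) implies (i).} Let $\sigma^0\subseteq\dots\subseteq\sigma^K=\mu$ be the run of the algorithm at $P$. If all students weakly prefer a matching to $\mu$, then by \eqref{eq:want} and induction it contains every $\sigma^k$. So $\mu$ is efficient.

Suppose $S$ has a profitable plan, and consider only its moves of positive probability. We show by induction on $k$ that, under every such move, the matching $\nu$ selected by the mechanism contains $\sigma^k$ and no member in $I(\sigma^k)$ exchanges. For $k=K$ this means that nobody gains, a contradiction.

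The case $k=0$ is trivial, so assume the claim for $k-1$. Under each move, all seats of the schools filled by $\sigma^{k-1}$ go to students in $I(\sigma^{k-1})$, and none of these students exchanges. By \eqref{eq:want}, a member $i$ added at Step $k$ never ends up with anything better than $\mu_i$. Her expected utility does not fall, so she always ends up with $\mu_i$. It does not rise, so she never exchanges. Hence $\nu_i=\mu_i$ under every move.

Fix a move, and let $\tau^0\subseteq\tau^1\subseteq\dots$ be the run at the reported profile, ending in $\nu$. If $\sigma^k\not\subseteq\nu$, take the first $r$ such that $\tau^r$ disagrees with $\sigma^k$, say about student $j$. This student is added at Step $r$ of the new run and at Step $k$ of the old one. By the previous paragraph $j\notin S$, so she reports truthfully. Since $\sigma^{k-1}\subseteq\nu$, the option $\nu_j$ is not filled by $\sigma^{k-1}$, and therefore $\mu_j\,P_j\,\nu_j$. By \eqref{eq:want}, $\tau^{r-1}$ fills $\mu_j$. Then $\tau^{r-1}$ and $\sigma^k$ are compatible, but their union exceeds the capacity of $\mu_j$. This contradicts (A1).
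\end{proof}

Since $\A(\varphi)$ is defined by request vectors alone, the proof also gives the following.

\begin{Corollary}\label{c:req}
Two SI-robustly efficient mechanisms for $q$ that agree on all request vectors agree on all profiles.
\end{Corollary}

\noindent\textbf{Remark 1:} With unit capacities, agreements reduce to ownership. Let $\varphi$ be SI-robustly efficient, let $\sigma\in\A(\varphi)$ leave out some students and a school $a$, and let all these students request $a$. If $w$ is admitted, then $\sigma\cup\{(w,a)\}\in\A(\varphi)$ by Lemma~\ref{l:want} and non-wastefulness. Call $w$ the owner of $a$ at $\sigma$. By (A1), she owns $a$ at every larger agreement that leaves her out.

Now let $t\supseteq\sigma$ have a cycle of owners, each requesting a school of the next. Consider the first step of the algorithm at $P^t$ that adds one of them. By (A1), no school of the cycle is filled until its owner is added. So this student receives her request, the next owner is added at the same step, and so on around the cycle. Thus $\sigma$ together with the cycle lies in $\A(\varphi)$. By Lemma~\ref{l:extend}, $\varphi$ is computed by trading cycles among persistent owners. This is the hierarchical exchange of \cite{Papai00}, with an outside option.

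\medskip
\noindent\textbf{Remark 2:} The SOSM is SI-robustly efficient for $(\succ,q)$ if and only if $(\succ,q)$ is Ergin-acyclic. By \cite{Ergin02}, acyclicity is equivalent both to its efficiency and to its group strategy-proofness, so only the pair condition needs checking. A top fair set is a nonempty group whose members are accepted by their first choices whatever the others report. \cite{RTZ20} show that an efficient SOSM is computed by removing such sets successively. Deferred acceptance never rejects their members, so the sets removed before that of $i$ or $j$ keep their seats whatever these two report. These sets fill every school wanted by the earlier of the two. Thus, under Ergin-acyclic priorities, the advantage of the TTCM over the SOSM found by \cite{CCH21} rests on exchanges by a member who gains nothing.

\subsection{The TTCM with given priorities}

\begin{Theorem}\label{t:ttc}
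Fix a priority profile $\succ$. A variable-capacity mechanism $\varphi$ is SI-robustly efficient, vacancy independent and last-choice fair for $\succ$ if and only if $\varphi=T^\succ$.
\end{Theorem}

\begin{proof}
Write $T=T^\succ$.

\medskip
\noindent\textbf{The if part.} Suppose $i$ wants $a$ and $j$ wants $b$, and say that $i$ is removed no later than $j$. The cycles executed before that of $i$ fill $a$, and they can be executed whatever $i$ and $j$ report. So $T$ satisfies the pair condition, and it is SI-robustly efficient by Theorem~\ref{t:main}. If a seat stays empty, the same cycles can be executed without it, so $T$ is vacancy independent. If $j$ receives her last choice $a$, then $a$ is the only school left when she is removed, so it points to her. Any student who wants $a$ is still present at that time. So $T$ is last-choice fair.

\medskip
\noindent\textbf{The only if part.} We need one more property of $T$.

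\begin{Lemma}\label{l:owner}
Fix the reports of the students outside a group $M$. If $M$ can obtain some school under $T$, then there are $m\in M$ and a school $x$ such that $m$ is assigned $x$ whenever she ranks it first, whatever the other members report.
\end{Lemma}

\begin{proof}
Execute cycles that contain no member of $M$ for as long as possible. This does not use the reports of $M$. Since $M$ can obtain a school, some school remains. If all remaining schools pointed to students outside $M$, these students would form a further cycle. So some school $x$ points to some $m\in M$.
\end{proof}

Suppose that $\varphi\neq T$ satisfies the axioms. By Corollary~\ref{c:req}, the two differ at some capacity vector $q$ and request vector $t$. Choose $q$ to minimize $Q=\sum_a q_a$, and then choose $t$ to have the fewest applicants. Let $N$ be its set of applicants. From now on the capacities are $q$. By minimality and vacancy independence,
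\begin{equation}\label{eq:agree}
\begin{gathered}
\varphi(s)=T(s)\text{ if $s$ has fewer than $|N|$ applicants,}\\
\text{or if some school has fewer requests than seats at $s$.}
\end{gathered}
\end{equation}
Call $s$ \emph{disputed} if its set of applicants is $N$ and $\varphi(s)\neq T(s)$.

\begin{Lemma}\label{l:one}
Let $s$ be disputed. Each of the two mechanisms fills all schools and rejects exactly one student, who cannot obtain any school under that mechanism. The two rejected students are different.
\end{Lemma}

\begin{proof}
No student is rejected by both mechanisms. Otherwise, by non-bossiness, she could request $\varnothing$ without changing either matching, contrary to \eqref{eq:agree}.

Let $\chi$ be either mechanism, and let $\sigma$ be the largest member of $\A(\chi)$ contained in $s$. The vector $s$ is not a matching, since both mechanisms would then select it. By (A2), $\sigma$ fills a school $b$ requested by some $j\notin I(\sigma)$. Suppose that $\sigma$ leaves another school unfilled. Let all students outside $I(\sigma)$ switch to requesting $b$. Then $\chi$ rejects all of them, and by \eqref{eq:agree} so does the other mechanism. By Lemma~\ref{l:want} they cannot obtain $b$ under either. So both mechanisms reject $j$ at $s$, which is impossible.

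Hence $\sigma$ fills all schools. The students whom $\chi$ rejects at $s$ lie outside $I(\sigma)$, so even jointly they cannot obtain a school under $\chi$. There are $|N|-Q\geq1$ of them.

Let $M$ be the set rejected by $\varphi$, and suppose $|M|\geq2$. Its members are admitted by $T$, so Lemma~\ref{l:owner} provides $m\in M$ and a school $x$. Let $m$ request $x$ and let the rest of $M$ request $\varnothing$. Then $T$ admits $m$, and by \eqref{eq:agree} so does $\varphi$. This contradicts the previous paragraph. So $|N|=Q+1$.
\end{proof}

For a disputed $s$, let $f(s)$ be the student rejected by $\varphi$ and $g(s)$ the student rejected by $T$. Both request the same \emph{contested} school, which has one request more than it has seats. Every other school has exactly as many requests as seats.

\begin{Lemma}\label{l:switch}
Let $s$ be disputed with contested school $a$, and let $b\neq a$ be a school. Write $f=f(s)$ and $g=g(s)$. Let $s^f$ and $s^g$ arise from $s$ when $f$, respectively $g$, requests $b$ instead. Then either
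\begin{itemize}
\item[(a)] neither $s^f$ nor $s^g$ is disputed, and $\{f,g\}$ cannot obtain $b$ at $P^s$ under either mechanism; or
\item[(b)] both $s^f$ and $s^g$ are disputed.
\end{itemize}
\end{Lemma}

\begin{proof}
Suppose that $s^f$ is not disputed. The argument for $s^g$ is the same, with the roles of the two students and of the two mechanisms interchanged. By Lemma~\ref{l:one}, $\varphi$ rejects $f$ at $s^f$, and hence so does $T$. By strategy-proofness, $f$ cannot obtain $b$ under $T$. Starting from $P^s$, let her raise $b$. The matching of $T$ does not change. Now $f$ holds $a$ and wants $b$, while $g$ wants $a$. By the pair condition, $\{f,g\}$ cannot obtain $b$ under $T$.

Let both students request $b$. Then $T$ rejects both. School $a$ now has only $q_a-1$ requests, so by \eqref{eq:agree} $\varphi$ also rejects both. By Lemma~\ref{l:want}, the pair cannot obtain $b$ under $\varphi$ either. In particular both mechanisms reject $g$ at $s^g$, so $s^g$ is not disputed by Lemma~\ref{l:one}.
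\end{proof}

The next argument resembles the proof that the pairing induced by a decision tree has no alternating cycle \citep{Forman00}.

\begin{Lemma}\label{l:never}
Case (b) of Lemma~\ref{l:switch} never occurs.
\end{Lemma}

\begin{proof}
Suppose it occurs, and put $s^0=s$. For even $k$, obtain $s^{k+1}$ from $s^k$ by switching the request of $f(s^k)$ from $a$ to $b$. For odd $k$, switch the request of $g(s^k)$ from $b$ to $a$.

We check that all these vectors are disputed, with contested school alternately $a$ and $b$. This holds for $s^0$ and $s^1$. Suppose it holds up to $s^k$, where $k\geq1$. By Lemma~\ref{l:one}, the student who has just switched is still rejected by the same mechanism. She is therefore $f(s^k)$ if $k$ is odd and $g(s^k)$ if $k$ is even. Switching her back gives the disputed vector $s^{k-1}$. By Lemma~\ref{l:switch}, switching the other rejected student also gives a disputed vector, and that vector is $s^{k+1}$.

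There are finitely many request vectors, so $s^p=s^r$ for some $p$ and $r\geq p+2$. Let $M$ be the set of students who switch between $s^p$ and $s^r$. The requests outside $M$ are constant along this part of the sequence. Consecutive switches are made by different students, so $|M|\geq2$. Hence $T$ admits a member of $M$ at $s^p$. By Lemma~\ref{l:owner}, some $m\in M$ can obtain a school under $T$ at each of $s^p,\dots,s^r$. But $m$ returns to her initial request, so at some point she switches from $b$ to $a$. Thus $m=g(s^k)$ for some $k$ with $p\leq k<r$. This contradicts Lemma~\ref{l:one}.
\end{proof}

To finish, let $a$ be the contested school at $t$, and let $f=f(t)$ and $g=g(t)$. By Lemmas~\ref{l:switch} and~\ref{l:never}, the pair $\{f,g\}$ cannot obtain any school other than $a$ under either mechanism. Let both students raise all these schools, one at a time. By (R), neither matching changes, and $a$ becomes the last choice of both. Under $\varphi$, student $g$ holds $a$ and $f$ wants it, so $g\succ_a f$. Under $T$, student $f$ holds $a$ and $g$ wants it, so $f\succ_a g$. This contradiction proves the theorem.
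\end{proof}

\subsection{The TTCM without given priorities}

\begin{Theorem}\label{t:free}
A variable-capacity mechanism $\varphi$ is SI-robustly efficient, vacancy independent and last-choice consistent if and only if $\varphi=T^\succ$ for some priority profile $\succ$. This profile is unique.
\end{Theorem}

\begin{proof}
Suppose that, at an efficient matching, $j$ holds her last choice $a$ and $i$ wants $a$. Every school is then wanted, and hence filled. Student $i$ holds $\varnothing$, since otherwise she and $j$ would gain by swapping. So when the other students withdraw with their seats, the remaining capacity vector is $e_a$.

The if part: under $T^\succ$ we have $j\succ_a i$ in this situation, so $j$ keeps $a$. The other two axioms hold by Theorem~\ref{t:ttc}.

The only if part: fix $a$ and the capacity vector $e_a$. For nonempty $S\subseteq I$, let $c_a(S)$ be the student admitted when the members of $S$ request $a$ and nobody else applies. By non-bossiness, $c_a(S')=c_a(S)$ whenever $c_a(S)\in S'\subseteq S$. Let $\succ_a$ rank $c_a(I)$ first, $c_a(I\setminus\{c_a(I)\})$ second, and so on. Then $c_a(S)$ is always the highest-ranked member of $S$.

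In the situation of the first paragraph, last-choice consistency says that $j$ receives $a$ after the others withdraw. By monotonicity $c_a(\{i,j\})=j$, that is, $j\succ_a i$. So $\varphi$ is last-choice fair for $\succ$, and $\varphi=T^\succ$ by Theorem~\ref{t:ttc}. The profile is unique because the values $c_a(\{i,j\})$ determine it.
\end{proof}

\noindent\textbf{Independence of axioms:} Use Example~\ref{e:noowner} when $q_a=2$ and a serial dictatorship otherwise. This mechanism is SI-robustly efficient. It is vacancy independent, because with one school a vacancy means that all applicants are admitted. It is not a TTCM, so it violates both last-choice axioms.

Next let $O=\{a,b\}$ and $n\geq2$. Use $T^\succ$, but reverse $\succ_a$ when $(q_a,q_b)=(1,n)$. At that capacity vector nobody ever wants $b$, so the last-choice axioms require nothing there. Only vacancy independence fails.

The last example shows that efficiency and group strategy-proofness cannot replace SI-robust efficiency in Theorems~\ref{t:ttc} and~\ref{t:free}.

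\begin{Example}\label{e:broker}
Let $I=\{1,2,3\}$ and $O=\{a,b\}$, with the following priorities.
\begin{center}
\begin{tabular}{ccc}
\hline
$\succ_a\,=\,\succ'_a$ & $\succ_b$ & $\succ'_b$\\
\hline
1&2&1\\
3&1&2\\
2&3&3\\
\hline
\end{tabular}
\end{center}
Let $\varphi$ equal $T^{\succ'}$ if $q_a\geq1$ and $a\,P_3\,\varnothing$, and $T^\succ$ otherwise. Student 3 plays a role like that of a broker in \cite{PU17}. The mechanism is efficient.

For strategy-proofness and non-bossiness, only student 3 and the case $q_a\geq1$ need checking. The two TTCMs coincide unless $q_b\geq1$ and student 1 ranks $b$ first, so assume this. Under either of them, student 3 can obtain $b$ exactly when fewer than $q_b$ of the other students rank it first. If she takes $b$, both others receive their first choices. Under $T^{\succ'}$ she can always obtain $a$. So she receives her favorite from a menu that does not depend on her report. She receives $a$ only under $T^{\succ'}$ and $\varnothing$ only under $T^\succ$, so her assignment determines the matching. Thus $\varphi$ is group strategy-proof.

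Deleting an empty seat changes the priorities in use only if it is the single seat of $a$ and $a\,P_3\,\varnothing$. In that case nobody wants $a$, and student 3 receives $b$ after the others have left. So everyone has her first choice, and by efficiency the matching survives the deletion. Hence $\varphi$ is vacancy independent. When $\succ'$ is in use, student 1 never receives $b$ as her last choice, so $\varphi$ is last-choice fair for $\succ$. It is also last-choice consistent, since it equals $T^\succ$ at $e_a$ and at $e_b$.

Finally, let $q=(1,1)$, let students 1 and 2 accept only $b$, and let $b\,P_3\,a\,P_3\,\varnothing$. Student 1 receives $b$, and the other two want it. If student 3 declares $a$ unacceptable, student 2 receives $b$. So the pair condition fails, and $\varphi$ is not a TTCM.
\end{Example}

\section{Concluding remarks}

Once exchanges must be self-interested, robust efficiency can be demanded of all groups at any capacities, and the mechanisms that meet the demand are the agreement mechanisms. At fixed capacities this class contains the TTCM, the SOSM under Ergin-acyclic priorities, and mechanisms in which no individual owns a seat. Across capacities, ignoring vacant seats and respecting priorities at last choices single out the TTCM.

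Our proofs use deterministic mechanisms, the outside option and the full domain of strict preferences. Theorems~\ref{t:ttc} and~\ref{t:free} also use capacities that can be reduced to zero. Example~\ref{e:broker} shows that the class of all efficient and group strategy-proof mechanisms is larger than the one described here. We have not classified that class, and it would be interesting to know whether agreements can be combined with brokers to do so.

\begin{thebibliography}{99}

\bibitem[Abdulkadiro\u{g}lu and Che(2010)]{AC10}
\textsc{Abdulkadiro\u{g}lu, A.} and \textsc{Che, Y.-K.} (2010). The role of priorities in assigning indivisible objects: a characterization of top trading cycles. Working paper.

\bibitem[Abdulkadiro\u{g}lu and S\"onmez(2003)]{AS03}
\textsc{Abdulkadiro\u{g}lu, A.} and \textsc{S\"onmez, T.} (2003). School choice: a mechanism design approach. \textit{American Economic Review}, \textbf{93}, 729--747.

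\bibitem[Chen, Chen and Hsu(2021)]{CCH21}
\textsc{Chen, S.}, \textsc{Chen, Y.} and \textsc{Hsu, C.-L.} (2021). New axioms for top trading cycles. arXiv preprint, April 2021.

\bibitem[Demeulemeester and Klaus(2026)]{DK26}
\textsc{Demeulemeester, T.} and \textsc{Klaus, B.} (2026). Pairwise efficiency and monotonicity imply Pareto efficiency in (probabilistic) object allocation. arXiv:2508.05340, version of December 2026.

\bibitem[Dur(2012)]{Dur12}
\textsc{Dur, U.} (2012). A characterization of the top trading cycles mechanism for the school choice problem. MPRA Paper 41366.

\bibitem[Ehlers and Klaus(2014)]{EK14}
\textsc{Ehlers, L.} and \textsc{Klaus, B.} (2014). Strategy-proofness makes the difference: deferred-acceptance with responsive priorities. \textit{Mathematics of Operations Research}, \textbf{39}, 949--966.

\bibitem[Ergin(2002)]{Ergin02}
\textsc{Ergin, H.} (2002). Efficient resource allocation on the basis of priorities. \textit{Econometrica}, \textbf{70}, 2489--2497.

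\bibitem[Forman(2000)]{Forman00}
\textsc{Forman, R.} (2000). Morse theory and evasiveness. \textit{Combinatorica}, \textbf{20}, 489--504.

\bibitem[Gale and Shapley(1962)]{GS62}
\textsc{Gale, D.} and \textsc{Shapley, L.} (1962). College admissions and the stability of marriage. \textit{American Mathematical Monthly}, \textbf{69}, 9--15.

\bibitem[Klaus(2026)]{Klaus26}
\textsc{Klaus, B.} (2026). On the difficulty of characterizing top trading cycles with identical houses. arXiv:2611.03251.

\bibitem[Kojima and Manea(2010)]{KM10}
\textsc{Kojima, F.} and \textsc{Manea, M.} (2010). Axioms for deferred acceptance. \textit{Econometrica}, \textbf{78}, 633--653.

\bibitem[Kojima and \"Unver(2014)]{KU14}
\textsc{Kojima, F.} and \textsc{\"Unver, M.~U.} (2014). The ``Boston'' school-choice mechanism: an axiomatic approach. \textit{Economic Theory}, \textbf{55}, 515--544.

\bibitem[Morrill(2013)]{Morrill13}
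\textsc{Morrill, T.} (2013). An alternative characterization of top trading cycles. \textit{Economic Theory}, \textbf{54}, 181--197.

\bibitem[Morrill(2015)]{Morrill15}
\textsc{Morrill, T.} (2015). Making just school assignments. \textit{Games and Economic Behavior}, \textbf{92}, 18--27.

\bibitem[Moulin(1995)]{Moulin95}
\textsc{Moulin, H.} (1995). \textit{Cooperative Microeconomics}. Princeton University Press.

\bibitem[P\'apai(2000)]{Papai00}
\textsc{P\'apai, S.} (2000). Strategyproof assignment by hierarchical exchange. \textit{Econometrica}, \textbf{68}, 1403--1433.

\bibitem[Pycia and \"Unver(2011)]{PU11}
\textsc{Pycia, M.} and \textsc{\"Unver, M.~U.} (2011). Trading cycles for school choice. Working paper.

\bibitem[Pycia and \"Unver(2017)]{PU17}
\textsc{Pycia, M.} and \textsc{\"Unver, M.~U.} (2017). Incentive compatible allocation and exchange of discrete resources. \textit{Theoretical Economics}, \textbf{12}, 287--329.

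\bibitem[Rong, Tang and Zhang(2020)]{RTZ20}
\textsc{Rong, K.}, \textsc{Tang, Q.} and \textsc{Zhang, Y.} (2020). On stable and efficient mechanisms for priority-based allocation problems. \textit{Journal of Economic Theory}, \textbf{187}, 105014.

\bibitem[Shapley and Scarf(1974)]{SS74}
\textsc{Shapley, L.} and \textsc{Scarf, H.} (1974). On cores and indivisibility. \textit{Journal of Mathematical Economics}, \textbf{1}, 23--37.

\end{thebibliography}
\end{document}
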